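# Threshold Optimality and Its Limits in Transmission Scheduling for Remote State Estimation with Hidden Channel Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an optimal transmit-or-idle policy for remote state estimation has a threshold structure when the channel has two hidden, nonnegatively correlated modes and the scheduler sees only acknowledgments. The criterion is the discounted sum of estimation error and transmission cost, under a spectral condition that keeps it finite. We prove that an optimal policy is monotone in both the holding time and the belief if $\gamma\mu\|\mathrm A\|_2^2\le1$ and the unfavorable mode either delivers no packets or is never left. Here $\gamma$ is the discount factor, $\mu$ is the channel memory, and $\mathrm A$ is the system matrix. In the first case, the threshold in the belief needs no norm condition, and the norm condition is automatic for scalar and normal $\mathrm A$. We also show that the restrictions cannot be removed. The constant $1$ is the best possible for monotonicity in the holding time. If the unfavorable mode both delivers packets and recovers, the threshold in the belief can fail even for a stable scalar plant.

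## I. INTRODUCTION

A sensor that reports to a remote estimator over a lossy channel must decide in every slot whether a transmission is worth its cost [1], [2]. When the losses are independent or the channel mode is observed, the answer is a threshold rule: transmit once the holding time, the time since the last delivery, is long enough [3], [4]. Such a rule is easy to store, tune, and learn.

If the mode is hidden, the problem becomes a partially observable Markov decision process (POMDP). Sasahara [5] introduced state-space folding for this POMDP and proved that its value function increases with the holding time and with the belief in the unfavorable mode. Mitsuhashi and Sasahara [6] extended this result to any finite number of modes. Both papers derive threshold policies for optimal stopping, where one of the two actions has a constant $Q$-value.

However, as noted in [6], monotone values do not by themselves give a monotone policy for the recurring decision to transmit. For that decision, thresholds in the belief have been obtained when every attempt reveals the mode [7]–[9], which makes the cost of transmitting affine in the belief. With ambiguous failures, Liu, Weber, and Zhang [10] obtained a threshold under a bound on the discount factor, for a reward that does not depend on the holding time. None of these threshold theorems covers ambiguous feedback together with a general holding-time cost.

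This paper treats that case for the discounted problem with two modes and an action-independent mode kernel. We call the channel an *outage channel* if the unfavorable mode delivers nothing, as under blockage or jamming. We call it a *persistent-failure channel* if the unfavorable mode is never left, as in the numerical example of [5]. Under nonnegative correlation and a spectral condition for finite cost, we obtain three results.

1. On an outage channel, a threshold in the belief is optimal for every plant (Theorem 1).
2. On both kinds of channel, a policy monotone in the holding time and the belief is optimal if $\gamma\mu\|\mathrm A\|_2^2\le1$ (Theorem 2).
3. The constant $1$ cannot be increased. On channels of neither kind, the threshold in the belief can fail for stable plants, and this happens for every pair of distinct positive success probabilities (Theorem 3).

The main tool is a reference function that assigns equal value to "idle, then transmit" and "transmit, then idle" at a prescribed belief. Exchanges of adjacent actions are also central to the analysis of Kalman filter scheduling by Dance and Silander [11], and the reference function resembles the extremal antinorms of [12]. The inequality behind Theorem 1 plays the role of [7, Lemma 1(c)].

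Section II collects elementary facts, and Section III states the problem. Section IV gives the positive and negative results. Section V works out an exact example, and Section VI concludes. Three longer proofs are in the Appendix.

*Notation:* The symbols $\rho(\cdot)$ and $\|\cdot\|_2$ stand for the spectral radius and the spectral norm. We put $x^\pm:=\max\{\pm x,0\}$. Monotonicity is non-strict unless stated otherwise.

## II. MATHEMATICAL PRELIMINARIES

We use unnormalized beliefs, that is, nonnegative row vectors $u=(u_0,u_1)$. Their mass is $|u|:=u_0+u_1$ and their odds are $z(u):=u_0/u_1$. The unit vectors are $e_0$ and $e_1$. Let

$$
P=\begin{pmatrix}1-p&p\\ q&1-q\end{pmatrix},\qquad \mu:=\det P=1-p-q\ge0
$$

be a stochastic matrix, and define

$$
\varphi(z):=\frac{(1-p)z+q}{pz+1-q},\qquad \psi(x):=\frac{(1-p)x+p}{qx+1-q}.
$$

Thus $z(uP)=\varphi(z(u))$, and $P(x,1)^{\mathsf T}$ is parallel to $(\psi(x),1)^{\mathsf T}$.

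**Lemma 1.** The map $\varphi$ is increasing, and $f\varphi(z)\le\varphi(fz)\le\varphi(z)$ for $f\in[0,1]$. The same holds for $\psi$.

*Proof.* Both maps have determinant $\mu\ge0$. Replacing $z$ by $fz$ multiplies the numerator by at least $f$ and does not increase the denominator. ∎

A function is *homogeneous* if $W(tu)=tW(u)$ for $t\ge0$. Its partial derivatives then depend only on the odds, and we write them as $\partial_0W(z)$ and $\partial_1W(z)$. Statements about derivatives are meant almost everywhere.

**Lemma 2.** Let $W$ be nonnegative, homogeneous, and concave. Then $W(u+v)\ge W(u)+W(v)$. Moreover, $\partial_0W$ is decreasing in $z$, $\partial_1W$ is increasing in $z$, and $\partial_1W\ge W(e_1)$.

*Proof.* The first claim is concavity at the midpoint, and it implies the last. The others follow from the concavity of $W(\cdot,1)$ and $W(1,\cdot)$. ∎

## III. PROBLEM FORMULATION

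### A. Plant, Scheduler, and Channel

We use the model of [5]. The plant is $\mathrm x_{t+1}=\mathrm A\mathrm x_t+\mathrm w_t$, $\mathrm y_t=\mathrm C\mathrm x_t+\mathrm v_t$, with independent white Gaussian noises of covariances $\mathrm Q\succeq0$ and $\mathrm R\succ0$. The sensor runs a steady-state Kalman filter with error covariance $\bar{\mathrm P}$. At holding time $\tau$, the remote estimation error is

$$
c(\tau):=\operatorname{Tr}h^\tau(\bar{\mathrm P}),\qquad h(\mathrm X):=\mathrm A\mathrm X\mathrm A^{\mathsf T}+\mathrm Q .
$$

**Proposition 1.** Let $\Sigma:=h(\bar{\mathrm P})-\bar{\mathrm P}$ and $d_\tau:=c(\tau+1)-c(\tau)$. Then

$$
d_\tau=\operatorname{Tr}\big(\mathrm A^\tau\Sigma(\mathrm A^\tau)^{\mathsf T}\big),\qquad 0\le d_{\tau+1}\le\|\mathrm A\|_2^2\,d_\tau .
$$

Every pair $(\mathrm A,\Sigma)$ with $\Sigma\succ0$ arises from an observable and controllable plant.

*Proof.* The formula follows by iterating $h$. The bounds hold because $\Sigma\succeq0$, since a measurement does not increase the covariance. For the last claim, take $\mathrm C=I$, $\mathrm Q=\Sigma+\eta(I-\mathrm A\mathrm A^{\mathsf T})$, and $\mathrm R=\eta I+\eta^2\Sigma^{-1}$ with small $\eta>0$. Then $\bar{\mathrm P}=\eta I$. ∎

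In each slot, the scheduler idles at no cost or transmits at cost $\nu>0$. The hidden mode $\theta\in\{0,1\}$ first moves according to $P$. A transmission then succeeds with probability $\lambda_\theta$, where $\lambda_0\ge\lambda_1$. A success resets $\tau$ to zero, and otherwise $\tau$ grows by one. Acknowledgments are reliable. Put

$$
S:=\operatorname{diag}(\lambda_0,\lambda_1),\qquad F:=I-S .
$$

Outage channels have $\lambda_1=0$, and persistent-failure channels have $q=0$. The scheduler minimizes the expected sum of estimation errors and transmission costs, discounted by $\gamma\in(0,1)$.

**Assumption 1.** The memory $\mu$ is nonnegative.

**Assumption 2.** $\gamma\rho(\mathrm A)^2\rho(FP)<1$.

Assumption 1 is the total positivity assumption of [5]. Assumption 2 makes the cost of always transmitting finite, because the probability of $k$ consecutive failures has exponential rate at most $\rho(FP)$. It holds whenever $\rho(\mathrm A)\le1$.

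### B. POMDP Formulation

Let $b$ be the belief in mode $1$, and let $V(\tau,b)$ be the optimal cost. The costs are nonnegative and the action set is finite. Hence $V$ is the least nonnegative solution of the Bellman equation, and a stationary policy is optimal from every state if and only if it attains the minimum in that equation [13, Ch. 4].

With $W_\tau(u):=\gamma|u|V(\tau,u_1/|u|)$, the Bellman equation reads

$$
\begin{aligned}
W_\tau(u)&=\gamma c(\tau)|u|+\gamma U_\tau(uP),\\
U_\tau(u)&=\min\{W_{\tau+1}(u),\ \nu|u|+W_0(uS)+W_{\tau+1}(uF)\}.
\end{aligned}\tag{1}
$$

The *advantage* of transmitting is

$$
D_\tau(u):=W_{\tau+1}(u)-W_{\tau+1}(uF)-W_0(uS)-\nu|u| .\tag{2}
$$

Transmission is optimal at $(\tau,b)$ exactly when $D_\tau\ge0$ at the predicted belief $(1-b,b)P$. Note that $U_\tau=W_{\tau+1}-D_\tau^+$.

**Proposition 2.** The functions $W_\tau$ and $U_\tau$ are homogeneous, concave, and increasing in $\tau$, and

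$$
D_\tau(u)\ge W_{\tau+1}(uS)-W_0(uS)-\nu|u|\ge\gamma\big(c(\tau+1)-c(0)\big)|uS|-\nu|u| .\tag{3}
$$

If $\beta d_{\tau+1}\le d_\tau$ for all $\tau$ and some $\beta\ge0$, then $W_\tau-\beta W_{\tau+1}$ is increasing in $\tau$.

*Proof.* Fix a policy that depends only on the acknowledgment history. Its cost has the form $\sum_t\omega_t(u)c(\tau+t)+\omega(u)$, where $\omega_t$ and $\omega$ are nonnegative, linear in $u$, and independent of $\tau$. Taking the infimum over policies gives concavity, as in [14], and monotonicity in $\tau$. The infimum also preserves the inequality $(1+\beta)W_{\tau+1}\ge W_\tau+\beta W_{\tau+2}$. Finally, (3) follows from Lemma 2 and (1). ∎

**Definition 1.** A policy $\pi(\tau,b)\in\{0,1\}$, where $1$ means transmit, is a *belief-threshold policy* if it is decreasing in $b$. It is a *monotone threshold policy* if it is also increasing in $\tau$.

A monotone threshold policy transmits for $b<b_{\rm th}(\tau)$ and idles for $b>b_{\rm th}(\tau)$, where $b_{\rm th}$ is increasing. Consider the property

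$$
D_\tau(u)>0,\quad \tau'\ge\tau,\quad z(u')\ge z(u)\quad\Longrightarrow\quad D_{\tau'}(u')\ge0 ,\tag{M}
$$

and let (B) be its special case $\tau'=\tau$.

Under (M), an optimal monotone threshold policy exists: transmit at $(\tau',b')$ exactly when the advantage is positive at some $(\tau,b)$ with $\tau\le\tau'$ and $b\ge b'$. Likewise, (B) yields an optimal belief-threshold policy. Conversely, such a policy forces (B) on the interval of predicted odds.

Both properties are preserved under pointwise limits of $D$. This permits the following reduction.

**Proposition 3.** In proving (B) or (M) for outage or persistent-failure channels, we may assume that $c$ is eventually constant, $0<\lambda_0<1$, and $\mu>0$. We may further assume $p,q>0$ in the outage case and $p,\lambda_1>0$ in the persistent-failure case. We may then add $\epsilon\tau$ to $c$, with $\epsilon>0$. If $\gamma\mu\|\mathrm A\|_2^2\le1$, these changes can be made so that

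$$
\gamma\mu\,d_{\tau+1}\le d_\tau\qquad\text{for all }\tau.\tag{4}
$$

*Proof.* The values for the costs $c(\min\{\tau,N\})$ increase with $N$ to a solution of the Bellman equation that is at most $V$. The limit is therefore $V$. For bounded $c$, value iteration converges uniformly, so $V$ is continuous in the parameters. Adding $\epsilon\tau$ changes each value by $O(\epsilon)$.

Truncation preserves the bounds of Proposition 1. The kernel can be perturbed without increasing a positive $\mu$, and a zero $\mu$ can be replaced by a sufficiently small one. This gives (4), which survives the addition of $\epsilon\tau$. ∎

The lemmas of the next section concern the reduced problems.

## IV. THRESHOLD PROPERTIES

### A. Issue: Monotone Values Do Not Order the Actions

If the mode is observed, the advantage of transmitting is a nonnegative combination of the differences $V(\tau+1,\theta')-V(0,\theta')$, minus $\nu$. It increases with $\tau$ because $V$ does. With a hidden mode, (2) gives instead

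$$
D_{\tau+1}(u)-D_\tau(u)=(W_{\tau+2}-W_{\tau+1})(u)-(W_{\tau+2}-W_{\tau+1})(uF).
$$

A failure leaves less mass but a worse belief, so monotonicity of $V$ does not determine the sign. Concavity does not settle the dependence on the belief either, since $D_\tau$ is a difference of concave functions.

### B. Threshold in the Belief on Outage Channels

In this subsection and the next, $\lambda_1=0$ and $f:=1-\lambda_0$. Thus $uF=(fu_0,u_1)$.

**Lemma 3.** The function $D_\tau(z,1)/z$ is strictly increasing. Hence there is $Z_\tau\in(0,\infty]$ such that $D_\tau(z,1)$ is negative for $z<Z_\tau$ and positive for $z>Z_\tau$.

*Proof.* We show that every function $W$ produced by value iteration from zero satisfies

$$
\partial_1W(z)-\partial_1W(fz)\le\gamma\nu .\tag{5}
$$

Suppose that $W$ satisfies (5), and let $U$ be the corresponding minimum in (1). The success term does not depend on $u_1$, so $\partial_1U(z)$ equals either $\partial_1W(z)$ or $\nu+\partial_1W(fz)$. By (5),

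$$
\partial_1W(z)\le\partial_1U(z)\le\nu+\partial_1W(fz).
$$

Using the upper bound at $z$ and the lower bound at $fz$ gives $\partial_1U(z)-\partial_1U(fz)\le\nu$.

The next iterate has $\partial_1$-derivative $\gamma c(\tau)+\gamma[q\,\partial_0U+(1-q)\partial_1U](\varphi(z))$. By Lemmas 1 and 2, we have $\partial_0U(\varphi(z))\le\partial_0U(\varphi(fz))$ and

$$
\partial_1U(\varphi(z))-\partial_1U(\varphi(fz))\le\partial_1U(\varphi(z))-\partial_1U(f\varphi(z))\le\nu .
$$

So the next iterate also satisfies (5).

By (2) and (5), the advantage of every iterate has $\partial_1$-derivative at most $-(1-\gamma)\nu$. In the limit, $D_\tau(1,y)$ is strictly decreasing in $y=1/z$. Finally, $Z_\tau>0$ because $D_\tau(0,1)=-\nu$. ∎

Lemma 3 gives (B), and Proposition 3 removes the reduction.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\lambda_1=0$. Then there is an optimal belief-threshold policy.

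### C. Core Idea: A Reference Function That Balances Two Schedules

To order the thresholds $Z_\tau$, we compare the marginal cost of holding time with the following function.

**Lemma 4.** For every $Z\in(0,\infty)$, there are positive continuous homogeneous functions $H$ and $G$ on $\{u_1>0\}$, and constants $\eta,\Lambda>0$, with the following properties.

- (i) $G(u)=H(u)$ for $z(u)\le Z$, and $G(u)=\eta H(uF)$ for $z(u)\ge Z$.
- (ii) $G(uP)=\Lambda H(u)$.
- (iii) As functions of the odds, $u_0/H(u)$ is increasing, while $u_1/H(u)$ and $H(uF)/H(u)$ are decreasing.

For $Z=\infty$, these properties hold with $H(u)=G(u)=|u|$.

*Proof.* Let $\mathcal K$ be the set of decreasing functions $\chi:(0,\infty)\to[0,1]$ with $f\chi(fz)\le\chi(z)$. For $\chi\in\mathcal K$, put

$$
\chi^\sharp(z):=\begin{cases}\chi(z),&z<Z,\\ f\chi(fz),&z\ge Z,\end{cases}
\qquad \mathcal T\chi:=\psi\circ\chi^\sharp\circ\varphi .
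$$

Since $f\chi(fz)\le\chi^\sharp(z)\le\chi(z)$, we have $\chi^\sharp\in\mathcal K$. By Lemma 1,

$$
f\psi\big(\chi^\sharp(\varphi(fz))\big)\le\psi\big(f\chi^\sharp(f\varphi(z))\big)\le\psi\big(\chi^\sharp(\varphi(z))\big).
$$

Together with $\psi(1)=1$, this shows $\mathcal T\chi\in\mathcal K$. The map $\mathcal T$ preserves the pointwise order, so its iterates from zero increase to a fixed point $\chi\in\mathcal K$. Define

$$
H(z,1):=\exp\int_0^z\frac{\chi(y)}{1+y\chi(y)}\,dy ,
$$

and define $G$ by (i), with $\eta$ chosen for continuity.

The gradients of $H$ and $G$ are parallel to $(\chi,1)$ and $(\chi^\sharp,1)$, respectively. The gradient of $u\mapsto G(uP)$ is therefore parallel to $(\mathcal T\chi,1)=(\chi,1)$. By Euler's identity, positive homogeneous functions with parallel gradients have the same logarithmic derivative. This proves (ii).

The derivative of $\log H(z,1)$ with respect to $\log z$ is $z\chi(z)/(1+z\chi(z))$. It lies in $[0,1]$ and is at least as large at $z$ as at $fz$. This proves (iii). The case $Z=\infty$ is immediate. ∎

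If $z(u)=Z$ and $\varphi(fZ)\le Z\le\varphi(Z)$, then (i) and (ii) give

$$
H(uPF)=\frac{G(uP)}{\eta}=\frac{\Lambda H(u)}{\eta}=\Lambda H(uF)=H(uFP).\tag{6}
$$

Thus $H$ is indifferent to the order of one idle slot and one failed attempt.

**Lemma 5.** If (4) holds, then $Z_\tau\ge Z_{\tau+1}$ for all $\tau$.

*Proof.* Define the corrected increments

$$
\Delta_s(u):=(W_{s+2}-W_{s+1})(u)+\frac{d_s}{p}u_1,\qquad
\Gamma_s(u):=(U_{s+1}-U_s)(u)+\frac{d_s}{p}u_1 .
$$

They are nonnegative and vanish for large $s$. Substitution in (1) and (2) gives

$$
D_{s+1}(u)-D_s(u)=\Delta_s(u)-\Delta_s(uF),\qquad \Gamma_s=\Delta_s-D_{s+1}^++D_s^+ ,\tag{7}
$$

$$
\Delta_s(u)=\kappa_su_1+\gamma\Gamma_{s+1}(uP),\qquad \kappa_s:=\frac{d_s-\gamma\mu d_{s+1}}{p}\ge0 .\tag{8}
$$

The correction $d_su_1/p$ is chosen to cancel the $u_0$-term in (8). The sign of $\kappa_s$ is exactly condition (4).

We prove by downward induction on $\tau$ that

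$$
\Delta_\tau(u)\ge\Delta_\tau(uF)\quad\text{whenever}\quad \min\{Z_{\tau+1},q/p\}\le z(u)<\infty .\tag{9}
$$

This suffices. Indeed, if $Z_\tau<Z_{\tau+1}$, take $z=Z_{\tau+1}$, or a large $z$ if $Z_{\tau+1}=\infty$. Then (7) and (9) give $0<D_\tau(z,1)\le D_{\tau+1}(z,1)\le0$, a contradiction.

Inequality (9) is trivial for large $\tau$. Assume that it holds at every $s>\tau$, so that $Z_{\tau+1}\ge Z_{\tau+2}\ge\cdots$. For $s>\tau$, (7) and (9) imply $D_s^+\le D_{s+1}^+$, and hence

$$
\min\{\Delta_s(u),\Delta_s(uF)\}\le\Gamma_s(u)\le\Delta_s(u).\tag{10}
$$

Moreover, (7) gives

$$
\Gamma_s(u)=\begin{cases}\Delta_s(u)-D_{s+1}^+(u),&z(u)\le Z_s,\\ \Delta_s(uF),&z(u)\ge Z_s.\end{cases}\tag{11}
$$

*Claim.* Let $H$ and $G$ be given by Lemma 4 for some $Z\in[Z_{\tau+1},\infty]$. Then $\Delta_s/H$ is decreasing in the odds for every $s>\tau$.

The Claim holds for large $s$. Suppose that it holds at some $s>\tau$. On $[0,Z_s]$,

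$$
\frac{\Gamma_s}{G}=\frac{\Delta_s}{H}-\frac{D_{s+1}^+}{u_0}\cdot\frac{u_0}{H},
$$

which is decreasing by Lemmas 3 and 4. On $[Z_s,\infty)$,

$$
\frac{\Gamma_s(u)}{G(u)}=\frac{\Delta_s(uF)}{H(uF)}\cdot\frac{H(uF)}{G(u)}
$$

is a product of nonnegative decreasing functions. So $\Gamma_s/G$ is decreasing. By (8) and Lemma 4(ii),

$$
\frac{\Delta_{s-1}(u)}{H(u)}=\kappa_{s-1}\frac{u_1}{H(u)}+\gamma\Lambda\frac{\Gamma_s(uP)}{G(uP)}
$$

is decreasing as well. This proves the Claim.

We now prove (9) at $\tau$. Write $z:=z(u)$, and note that $q/p$ is the fixed point of $\varphi$.

*Case 1: $Z_{\tau+1}\le z<q/p$ and $\varphi(fz)\le z$.* Take $Z=z$. Since $\varphi(z)\ge z$, identity (6) applies. By Lemma 1, $z(uPF)\le z(uFP)$. Hence (11), the Claim, and (10) give

$$
\Gamma_{\tau+1}(uP)=\Delta_{\tau+1}(uPF)\ge\Delta_{\tau+1}(uFP)\ge\Gamma_{\tau+1}(uFP).
$$

Since $(uF)_1=u_1$, (8) yields (9).

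*Case 2: $Z_{\tau+1}\le z<q/p$ and $\varphi(fz)>z$.* Let $v$ lie in the cone $z(v)\ge fz$. Then $z(vP)\ge z$, and $vPF$ lies in the same cone. By (8) and (11),

$$
\Delta_s(v)=\kappa_sv_1+\gamma\Delta_{s+1}(vPF)\qquad\text{for all }s\ge\tau .
$$

Thus $\Delta_\tau$ is linear on this cone, with nonnegative coefficients. The cone contains $u$ and $uF$, so (9) follows.

*Case 3: $z\ge q/p$.* Take $Z=\infty$. We show by downward induction on $k$ that

$$
\Delta_{\tau+k}(uP^k)\ge\Delta_{\tau+k}(uFP^k).
$$

Assume this for some $k\ge1$, and put $s=\tau+k$, $v=uP^k$, and $v'=uFP^k$. Lemma 1 gives $z(vF)\le z(v')$. Since $z\ge q/p$, we have $v_0\le u_0$, and so

$$
|vF|=|u|-\lambda_0v_0\ge|u|-\lambda_0u_0=|v'| .
$$

The Claim now gives $\Delta_s(vF)\ge\Delta_s(v')$. Combining this with the induction hypothesis and (10), we obtain $\Gamma_s(v)\ge\Delta_s(v')\ge\Gamma_s(v')$. Since $uP^{k-1}\ge uFP^{k-1}$ componentwise, (8) gives the assertion for $k-1$. The case $k=0$ is (9). ∎

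### D. Monotone Threshold Structure

On a persistent-failure channel, a success does not reveal the mode, and a different argument is needed. It leads to the same condition.

**Lemma 6.** If $q=0$ and (4) holds, then (M) holds.

The proof is in Appendix A. We can now state the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose that $\lambda_1q=0$ and

$$
\gamma\mu\|\mathrm A\|_2^2\le1 .\tag{12}
$$

Then there is an optimal monotone threshold policy.

*Proof.* By Proposition 3, it suffices to prove (M) for reduced problems that satisfy (4). For $\lambda_1=0$, this follows from Lemmas 3 and 5. For $q=0$, it is Lemma 6. ∎

Condition (12) says that the discounted growth of the error does not outpace the decay of the channel memory. It holds whenever $\|\mathrm A\|_2\le1$, which includes the age-of-information cost $c(\tau)=\tau$. It also covers unstable plants.

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\lambda_1=0$. If $\mathrm A$ is normal, for instance scalar or symmetric, then there is an optimal monotone threshold policy.

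*Proof.* The matrix $FP$ is nonnegative and has the diagonal entry $1-q$. Hence $\rho(FP)\ge1-q\ge\mu$. Since $\|\mathrm A\|_2=\rho(\mathrm A)$, Assumption 2 implies (12). ∎

### E. Limits of the Threshold Structure

Neither structural hypothesis of Theorem 2 can be dropped.

**Theorem 3.** There are instances satisfying Assumptions 1 and 2 with the following properties.

- (a) For any $\gamma,\mu\in(0,1)$ and $L>1/(\gamma\mu)$, there is an instance with these values of $\gamma$ and $\mu$, an outage channel, and $\|\mathrm A\|_2^2=L$, in which no optimal policy is increasing in $\tau$.
- (b) For any $0<\lambda_1<\lambda_0\le1$, there is an instance with these success probabilities and a stable diagonal $2\times2$ matrix $\mathrm A$, in which no belief-threshold policy is optimal.
- (c) There is an instance with a stable scalar plant in which no belief-threshold policy is optimal. The same is true with $\mathrm A=1$.

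*Proof.* Parts (b) and (c) are proved in Appendices B and C. For (a), take $\lambda_0=1$, $\lambda_1=0$, $p=0$, and $q=1-\mu$. Let $\mathrm A$ be $\sqrt L$ times the lower shift on $\mathbb R^3$, and let $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)\succ0$. Then

$$
d_0=\sigma_1+\sigma_2+\sigma_3,\qquad d_1=L(\sigma_1+\sigma_2),\qquad d_2=L^2\sigma_1,
$$

and all later increments vanish. Choose $\sigma_1,\sigma_2$ so that $\gamma\mu d_2>d_1$, and let $\sigma_3$ be large. Put $c_\tau:=c(\tau)-c(0)$ and $\nu:=\gamma qc_3$. Subtracting $c(0)$ from the cost does not change $D_\tau$.

Write $D_\tau(x)$ for $D_\tau(x,1-x)$. The predicted beliefs fill $x\in[q,1]$. Since $\gamma c_1>\nu$, (3) shows that transmission is always optimal at $e_0$. Hence $W_0(e_0)=\gamma\nu/(1-\gamma)$.

The transmit branch of (1) is linear here, and $U_{\tau+1}$ equals that branch minus $D_{\tau+1}^-$. Substituting this in (2) gives

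$$
D_\tau(x)=\gamma c_{\tau+1}x-\nu-\gamma D_{\tau+1}^-(q+\mu x)+\gamma(1-x)D_{\tau+1}^-(q).\tag{13}
$$

By (3), $D_\tau\ge0$ on $[q,1]$ for $\tau\ge2$. Therefore $D_1(x)=\gamma(c_2x-qc_3)$, which vanishes at $x_1:=qc_3/c_2\in(q,1)$. Since $q+\mu x_1\ge x_1$, (13) gives

$$
D_0(x_1)=\frac{\gamma q}{c_2}\big[\gamma(c_2-qc_3)d_2-c_3d_1\big].
$$

As $\sigma_3\to\infty$, the bracket divided by $c_3$ tends to $\gamma\mu d_2-d_1>0$. Hence $D_0(x)>0>D_1(x)$ for $x$ slightly below $x_1$. ∎

Part (a) exhibits a failure that cannot occur with an observed mode, by Section IV-A. Part (b) and Theorem 1 together give a dichotomy. For $\lambda_0>\lambda_1$, a belief-threshold policy is optimal in every instance satisfying Assumptions 1 and 2 if and only if $\lambda_1=0$.

## V. NUMERICAL EXAMPLE

We evaluate (13) for two plants, with $\gamma=0.9$, $\lambda_0=1$, $\lambda_1=0$, $p=0$, $q=0.25$, and $\nu=5.4$. The first has the lower shift on $\mathbb R^3$ as its system matrix and $\Sigma=\operatorname{diag}(1,2,17)$. The second has twice that shift and $\Sigma=\operatorname{diag}(3/16,1/16,79/4)$. The thresholds follow in closed form and are rounded below.

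| Plant | $(d_0,d_1,d_2)$ | $\gamma\mu\Vert\mathrm A\Vert_2^2$ | $b_{\rm th}(0)$ | $b_{\rm th}(1)$ | $b_{\rm th}(\tau)$, $\tau\ge2$ |
|---|---|---|---|---|---|
| First | $(20,3,1)$ | $0.675$ | $0.944$ | $0.986$ | $1$ |
| Second | $(20,1,3)$ | $2.7$ | $0.966$ | $0.952$ | $1$ |

The first plant satisfies (12), and its threshold increases as Theorem 2 requires. The second has a belief threshold, as Theorem 1 requires, but the threshold is not monotone. At $b=0.96$, its advantages for $\tau=0,1,2$ are $0.0774$, $-0.108$, and $0.648$. As the holding time grows at this belief, the optimal action changes from transmit to idle and back to transmit.

## VI. CONCLUSION

We have studied discounted transmit-or-idle scheduling with two hidden modes under Assumptions 1 and 2. On outage and persistent-failure channels, a monotone threshold policy is optimal whenever $\gamma\mu\|\mathrm A\|_2^2\le1$. The constant is sharp, and on the remaining channels even the threshold in the belief can fail. The hypotheses are sharp as uniform guarantees, although individual instances that violate them may still have monotone policies. More than two modes, several power levels, and the average-cost criterion are not treated here.

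## APPENDIX

### A. Proof of Lemma 6

By Proposition 3, we may take $0<p<1$, $0<\lambda_1\le\lambda_0<1$, and $c$ equal to an eventually constant sequence plus $\epsilon\tau$. Put $\beta:=\gamma\mu$ and $y_\tau:=W_\tau(e_1)$. Since $q=0$, adding a multiple of $e_1$ to $u$ changes only the second components of $uP$, $uF$, and $uS$.

The sequence $D_\tau(e_1)=\lambda_1(y_{\tau+1}-y_0)-\nu$ increases to infinity. Let $n$ be the first index at which it is nonnegative. The policy with actions $a_\tau:=\mathbb I\{\tau\ge n\}$ is optimal at $e_1$. Let $\bar W_\tau$ be its cost, which is linear in $u$, and define $\bar D_\tau$ from $\bar W$ as in (2).

*Step 1: $\bar D_\tau\ge0$ for $\tau\ge n$.* Put

$$
g_\tau:=y_\tau-\bar W_\tau(e_0),\qquad m_\tau:=(\lambda_0-\lambda_1)(y_\tau-y_0)-\lambda_0(g_\tau-g_0).
$$

Then $\bar D_\tau(e_0)-\bar D_\tau(e_1)=m_{\tau+1}$, and policy evaluation gives $g_\tau=\beta(g_{\tau+1}+a_\tau m_{\tau+1})$. Consequently,

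$$
m_\tau=j_\tau+\beta(1-\lambda_0a_\tau)m_{\tau+1},\qquad j_\tau=(\lambda_0-\lambda_1)(y_\tau-\beta y_{\tau+1})+\text{const}.
$$

By (4) and Proposition 2, $j_\tau$ is increasing. If $j_\tau\ge0$, then $m_\tau$ is a convergent sum of nonnegative terms. If $j_\tau<0$, all earlier terms are negative, and solving forward from $m_0=0$ gives $m_\tau\ge0$. Thus $\bar D_\tau(e_0)\ge\bar D_\tau(e_1)\ge0$ for $\tau\ge n$, and linearity completes the step.

*Step 2: $D_\tau\ge0$ for $\tau\ge n$.* The function $\Psi:=\bar W_0-W_0$ is nonnegative, homogeneous, and convex, and $\Psi(e_1)=0$. By subadditivity, it is decreasing in $u_1$. Hence $\Psi(u)/u_0$ is increasing in the odds.

For $\tau\ge n$, let $\tilde W_\tau$ be the cost of transmitting until the first success and acting optimally afterward. Define $\tilde D_\tau$ by (2), with $\tilde W_{\tau+1}$ in place of $W_{\tau+1}$. We have

$$
\bar W_\tau(u)-\tilde W_\tau(u)=\sum_{k\ge0}\gamma^{k+1}\Psi\big(uP(FP)^kS\big),
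$$

and therefore

$$
\tilde D_\tau(u)-\bar D_\tau(u)=\sum_{k\ge0}\gamma^k\Big[\Psi\big(u(FP)^kS\big)-\gamma\Psi\big(uP(FP)^kS\big)\Big].
$$

In each bracket, the second argument has smaller odds and a smaller $0$-component than the first. So every bracket is nonnegative, and $\tilde D_\tau\ge0$.

It follows that $\tilde W$ solves (1) for $\tau\ge n$, with the success term $W_0$ held fixed. Both $\tilde W_\tau$ and $W_\tau$ are $O(\tau)$, so discounting forces them to coincide for $\tau\ge n$. This proves the step. If $n=0$, the lemma follows, so assume $n\ge1$.

*Step 3: $D_\tau$ is decreasing in $u_1$ for $\tau<n$.* Expand $W_{\tau+1}$ in (2) by (1). Write $U_{\tau+1}(uP)$ as the transmit branch minus $D_{\tau+1}^-$, and $U_{\tau+1}(uFP)$ as the idle branch minus $D_{\tau+1}^+$. This gives

$$
D_\tau(u)=E_\tau(u)+\gamma D_{\tau+1}^+(uFP)-\gamma D_{\tau+1}^-(uP),\tag{14}
$$

where

$$
\begin{aligned}
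E_\tau(u):={}&\gamma c(\tau+1)|uS|-(1-\gamma)\nu|u|+\gamma W_0(uPS)-W_0(uS)\\
&+\gamma\big[W_{\tau+2}(uPF)-W_{\tau+2}(uFP)\big].
\end{aligned}
$$

We have $z(uPS)\le z(uS)$ and $z(uPF)\le z(uFP)$. Lemma 2 therefore gives

$$
\partial_1E_\tau\le\gamma\lambda_1c(\tau+1)-(1-\gamma)(\nu+\lambda_1y_0)=E_\tau(e_1).
$$

By Step 2 and (14), $D_{n-1}(u)=\sum_{k\ge0}\gamma^kE_{n-1+k}(u(FP)^k)$. Hence $D_{n-1}(u)-u_1D_{n-1}(e_1)$ is decreasing in $u_1$. Since $D_{n-1}(e_1)<0$, the step holds for $\tau=n-1$.

For smaller $\tau$, we have $E_\tau(e_1)\le E_{n-1}(e_1)\le D_{n-1}(e_1)<0$. So $E_\tau$ is decreasing in $u_1$, and downward induction in (14) completes the step.

*Step 4: $D_\tau\le D_{\tau+1}$.* Put $\Delta_\tau:=W_{\tau+2}-W_{\tau+1}$. We prove the inequality together with the assertion that $\Delta_\tau$ is increasing in $u_1$. For $\tau\ge n-1$, Step 2 shows that $\Delta_\tau$ is linear with nonnegative coefficients, which gives both statements.

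Let $\tau<n-1$, and assume both statements at $\tau+1$. Since $D_{\tau+1}\le D_{\tau+2}$,

$$
(U_{\tau+2}-U_{\tau+1})(u)=\min\{\Delta_{\tau+1}(u),\ \Delta_{\tau+1}(uF)+D_{\tau+1}^-(u)\}.
$$

By Step 3, this is increasing in $u_1$. By (1), so is $\Delta_\tau$. Next, $uPF-uFP=p(\lambda_0-\lambda_1)u_0\,e_1$, and hence

$$
E_{\tau+1}(u)-E_\tau(u)=\gamma d_{\tau+1}|uS|+\gamma\big[\Delta_{\tau+1}(uPF)-\Delta_{\tau+1}(uFP)\big]\ge0 .
$$

Now (14) gives $D_\tau\le D_{\tau+1}$.

Steps 2, 3, and 4 imply (M). ∎

### B. Proof of Theorem 3(b)

The idea is that a large kink of $W_0$ is incompatible with a threshold that sweeps through all beliefs. Put

$$
s:=\lambda_0/\lambda_1,\qquad \nu:=\gamma(\lambda_0+\lambda_1)/2,\qquad g:=\gamma(\lambda_0-\lambda_1)/2 .
$$

*Step 1: a kink.* Consider the cost $c^\circ(\tau)=\mathbb I\{\tau\ge1\}$. Relative to never transmitting, an attempt earns $g$ in mode $0$ and $-g$ in mode $1$. The optimal gain $J\ge0$ is convex and satisfies

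$$
J(u)=\max\{\gamma J(uP),T(u)\},\qquad T(u):=g(u_0-u_1)+\gamma J(uSP)+\gamma J(uFP).
$$

The corresponding function $W_0^\circ(u)$ is a multiple of $|u|$ minus $\gamma J(uP)$.

First let $P=I$. Then $J=T^+$, and the convex function $T(\cdot,1)$ starts at $-g$ and has a unique zero $z^*>0$.

We claim that $z^*\to0$ as $\gamma\to1$. Consider making $N$ attempts and then transmitting forever if and only if the success frequency exceeds $(\lambda_0+\lambda_1)/2$. At $(z,1)$, this earns at least

$$
-gN+\frac{g\gamma^N}{1-\gamma}\big(z(1-\eta_N)-\eta_N\big),
$$

where the error probability $\eta_N$ tends to zero. For fixed $z>0$, this is positive when $N$ is large and $\gamma$ is then close to $1$. This proves the claim. Fix $\gamma$ such that

$$
\gamma\lambda_0g/z^*>1+s .\tag{15}
$$

Now fix $\bar z\in(z^*/s,z^*)$, put $q=\bar zp$, and let $p\downarrow0$. By continuity and convexity, $T(\cdot,1)$ has a unique zero $z_p$, and $z_p\to z^*$. For small $p$, the interval $[0,z_p]$ contains $\bar z$ and is therefore invariant under $\varphi$. Hence $J=0$ on it. Since $J\ge T$, the slope of $J(\cdot,1)$ jumps at $z_p$ by at least $-T(0,1)/z_p=g/z^*-o(1)$.

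Consequently, the slope of $z\mapsto W_0^\circ((z,1)S)$ drops by at least $\gamma\lambda_0g/z^*-o(1)$ at the point $\hat z:=\varphi^{-1}(z_p)/s$. For small $p$, we have $\hat z<\bar z$, so we can choose $z_0$ with $z_0<\hat z<\varphi(z_0)$. These points lie in the interior of the interval $\mathcal I$ of predicted odds.

*Step 2: a sweeping threshold.* Take $\mathrm A=\operatorname{diag}(0,\sqrt\alpha)$ and $\Sigma=\operatorname{diag}(1,s(1-\alpha))$ with $\alpha\in(0,1)$. Up to a constant, $c(\tau)=c^\circ(\tau)+s(1-\alpha^\tau)$. Suppose that a belief-threshold policy is optimal for every $\alpha$.

Given $\xi\in[1,1+s]$, let $\alpha\to1$ and choose $\tau\ge1$ so that $c(\tau)\to\xi$. Then $D_\tau$ converges to the advantage $D^\xi$ of the problem whose holding cost is $\xi$ until the first success and $c^\circ$ afterward. Hence every $D^\xi$ satisfies (B) on $\mathcal I$.

It follows that the two closed sets

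$$
\{\xi:D^\xi\le0\text{ on }\mathcal I\cap[0,z_0]\},\qquad \{\xi:D^\xi\ge0\text{ on }\mathcal I\cap[z_0,\infty)\}
$$

cover $[1,1+s]$. The first contains $1$ by Step 1, and the second contains $1+s$ by (3). By connectedness, some $\xi$ belongs to both. Let $U$ be the function in (1) for this $\xi$.

To the right of $z_0$, $U$ equals the transmit branch. That branch is a sum of concave functions, one of which is $W_0^\circ(uS)$. Taking left derivatives, we obtain

$$
\partial_0U(z_0)-\partial_0U(\varphi(z_0))\ge\gamma\lambda_0g/z^*-o(1).
$$

To the left of $z_0$, we have $U(u)=\gamma\xi|u|+\gamma U(uP)$. The partial derivatives of $U$ lie in $[0,(\xi+\nu)/(1-\gamma)]$, so

$$
\partial_0U(z_0)\le\xi+\partial_0U(\varphi(z_0))+O(p).
$$

For small $p$, these two inequalities contradict (15). ∎

### C. Proof of Theorem 3(c)

Take $c(\tau)=\tau$, which corresponds to $\mathrm A=1$ up to an additive constant. Let

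$$
\lambda_0=1,\quad \lambda_1=\epsilon,\quad p=0,\quad q=\epsilon/24,\quad \gamma=1-7\epsilon+q,\quad \nu\in[0.45,0.55],
$$

and let $\epsilon\downarrow0$. By (3), transmission is always optimal at $e_0$, so $K:=W_0(e_0)=\gamma\nu/(1-\gamma)$. Put

$$
w_\tau(z):=W_\tau(z,1)-W_\tau(e_1)-Kz,\qquad \delta_\tau:=D_\tau(e_1).
$$

Lemma 2 gives $w_\tau\ge0$, and (3) gives $\delta_\tau\ge-\nu$. With $\varphi(z)=(z+q)/\mu$, equations (1) and (2) become

$$
\begin{aligned}
D_\tau(z,1)&=w_{\tau+1}(z)-\epsilon w_0(z/\epsilon)-\nu z+\delta_\tau,\\
w_\tau(z)&=\gamma(\tau-\nu)z+\gamma\mu\big[m_\tau(\varphi(z))-m_\tau(\varphi(0))\big],\\
m_\tau(z)&:=\min\{w_{\tau+1}(z),\ \epsilon w_0(z/\epsilon)+\nu z-\delta_\tau\}.
\end{aligned}\tag{16}
$$

The function $w_0$ is bounded, because always transmitting is optimal at $e_0$ and has finite cost at $e_1$. Then (16) gives $\sup w_0\le\epsilon\sup w_0+2\nu$, so the bound is uniform in $\epsilon$.

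Under a fixed policy, the cost is affine in $\tau$. Its slope is $\gamma\sum_{t\ge0}\gamma^t\Pr(\text{no success in the first }t\text{ slots})$. This slope is at least $\gamma$ from $e_0$. From $e_1$, it is at least

$$
\ell:=\frac{\gamma}{1-\gamma\mu(1-\epsilon)},\qquad\text{and}\qquad \epsilon\ell\to\tfrac18 .
$$

Thus (3) gives $D_\tau(z,1)\ge(\tau+1)(\gamma z+\epsilon\ell)-\nu(1+z)$, which is positive for $\tau\ge4$ and small $\epsilon$. Optimal policies therefore transmit from $\tau=4$ on, and their slope from $e_1$ is at most $\ell+4$. Consequently,

$$
\delta_\tau=(\tau+1)/8-\nu+o(1)\qquad(\tau\le3),
$$

uniformly in $\nu$.

Since $m_4$ equals its second branch, (16) gives

$$
w_4(z)=4\gamma z+\gamma\mu\epsilon\big[w_0(\varphi(z)/\epsilon)-w_0(\varphi(0)/\epsilon)\big].
$$

Hence

$$
D_3(\epsilon y,1)=\delta_3+\epsilon\Big[(4\gamma-\nu)y+\gamma\mu\,w_0\Big(\frac{y+1/24}{\mu}\Big)-\gamma\mu\,w_0\Big(\frac1{24\mu}\Big)-w_0(y)\Big].\tag{17}
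$$

Fix $1/24<y_1<y_2<1/20$. By (17), $D_3(\epsilon y_i,1)=1/2-\nu+o(1)$. The intermediate value theorem therefore provides $\nu=1/2+o(1)$ such that

$$
D_3(\epsilon y_1,1)+D_3(\epsilon y_2,1)=0 .
$$

For this $\nu$, the functions $w_4,\dots,w_0$ converge locally uniformly. By (16), their limits satisfy $w_4(z)=4z$ and

$$
w_\tau(z)=(\tau-\tfrac12)z+\min\{w_{\tau+1}(z),\ \tfrac z2+\tfrac{3-\tau}8\}\qquad(\tau\le3).
$$

The recursion ends with

$$
w_0(z)=\min\{\tfrac92z,\ 2z+\tfrac18,\ \tfrac12z+\tfrac14,\ \tfrac38\}.
$$

This function has slope $9/2$ on $(0,1/20)$ and slope $1/2$ on $(1/12,1/4)$. On $[y_1,y_2]$, the limit of the bracket in (17) thus has slope $7/2+1/2-9/2=-1/2$. For small $\epsilon$, it follows that

$$
D_3(\epsilon y_1,1)>0>D_3(\epsilon y_2,1).
$$

Both odds exceed $\varphi(0)$, so both are predicted odds. Hence no belief-threshold policy is optimal.

Finally, keep the other parameters fixed and take a scalar $\mathrm A\uparrow1$ with $\Sigma=1$. The costs increase to $c(\tau)=\tau$, so the values converge as in Proposition 3. The strict inequalities therefore persist for a stable scalar plant. ∎
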